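\documentclass[peerreview,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\EX}{\mathbf{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\T}{\mathsf{T}}

\title{Bell Pairs through Queues: An Entanglement Transition in Unital Qubit Queue-channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a quantum queue-channel, the noise on a qubit is set by its waiting time in
a buffer, and consecutive waiting times are correlated. When only the receiver
knows these times, a sender of product states gains nothing from the
correlation. We show that a sender of entangled states can gain. Suppose each
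qubit is completely dephased along a Pauli axis that depends on its waiting
time. Suppose also that an axis repeats with probability at least one half given
either neighbouring waiting time, or that the axes form an irreducible aperiodic
Markov chain. Then the classical capacity per qubit is exactly $\max\{p,q/2\}$.
Here $p$ is the probability of the likeliest axis, and $q$ is the probability
that consecutive axes agree under the best relabelling. Product states achieve
the first term and Bell pairs achieve the second. For a slotted geometric queue
whose buffer precesses by a third of a turn per slot, we obtain the capacity at
every load and, for fast servers, the critical load at which Bell pairs take
over. We also bound the rate of entangled codes under non-adaptive product
decoding for arbitrary unital qubit noise. For Pauli noise, their gain over
product codes is at most a factor $3/2$, which is sharp. The bound yields a
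unital qubit queue-channel whose capacity no such decoder achieves.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A qubit that waits in the buffer of a quantum network keeps evolving until it is
sent. The queue-channel model~\cite{MJC20} describes this by applying a channel
$\Phi_{W_i}$ to the $i$th qubit, where $W_i$ is its waiting time. The receiver
reads the waiting times from timestamps. The sender normally has to prepare its
states without knowing them.

Siddhu, Chatterjee, Jagannathan, Mandayam and Tayur~\cite{SCJMT} studied this
model for unital qubit channels. They showed that if one input state is optimal
for every waiting time, then product encoding and product decoding achieve the
upper bound
\begin{equation}
    C \le \lambda\, \EX_\pi \chi(\Phi_W)
    \label{eq:UB}
\end{equation}
of~\cite{MJC20}. Here $\lambda$ is the arrival rate, $\pi$ is the stationary law
of the waiting time, and $\chi$ is the Holevo information. Their hypothesis can
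fail for a simple reason. If qubits precess in the buffer and are then dephased
by the transmission line, the input axis that survives turns with the waiting
time.

The bound~\eqref{eq:UB} depends on the waiting times only through $\pi$. The
same is true of the best rate of product codes. Yet the feature that
distinguishes a queue from i.i.d.\ noise is that neighbouring qubits wait for
similar times. A sender who cannot tell which axis will survive may still know
that two neighbours will probably keep the \emph{same} axis. This leads us to
ask: (a) can the sender use the memory of the queue, even though the receiver
already knows every waiting time? (b) If so, what is the capacity, and how many
qubits must be entangled to reach it? (c) Does product decoding remain optimal?

\subsection{Related Work}

For memoryless unital qubit channels, entangled inputs are of no
use~\cite{King02}. Zhen and Wang~\cite{ZhenWang26} recently extended this to all
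memoryless channels with a qubit input. Their theorem covers independent,
finitely valued waiting times that are revealed to the receiver. King and
Ruskai~\cite{KingRuskai01} showed that entangled inputs do not help on any
memoryless channel if the outputs are measured separately. We show that these
conclusions fail in a queue.

Entanglement is known to help against correlated noise that is \emph{hidden}
from the receiver~\cite{MP02,BDB04}. For two uses of a correlated Pauli channel,
the optimal inputs jump from product states to Bell states at a memory
threshold~\cite{MPV04,Daems07}. For longer strings, particular families of
inputs have been compared~\cite{KM06}, and Karimipour, Meghdadi and
Memarzadeh~\cite{KMM09} asked whether such a transition occurs there as well.
Non-analytic quantum capacities were found in~\cite{PV07}; see~\cite{CGLM14} for
a review that includes bosonic memory channels. We know of no earlier proof of a
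product-to-Bell transition, against all codes and at unbounded block length, for
qubit noise driven by a stationary aperiodic Markov chain. Our channels reveal
their state to the receiver, so we do not settle the particular model
of~\cite{MP02}.

Our converse is also an entropic uncertainty relation for $n$ qubits measured in
Pauli bases. Two extreme cases are known. For independent uniform bases, the
least entropy per qubit is $2/3$ and product states attain
it~\cite{Sanchez93,DFRSS07}. For one uniform basis common to all qubits, it is
$1/2$ and Bell pairs attain it~\cite{BW07}; see also G\"uhne's example
in~\cite[Remark~4]{Schwonnek18}. That observation is the origin of our code. Our
contribution is the converse for correlated bases between these extremes.

The proof adds a forward and a backward chain rule, as is common in multi-user
information theory~\cite{CK78}. It then uses two monogamy lemmas for the steering
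of one qubit from two sides (see~\cite{Reid13} for earlier steering monogamy
relations). The form of these lemmas is suggested by the decomposition of
tripartite stabilizer states into single-qubit states, Bell pairs and GHZ
states~\cite{BFG06}.

\subsection{Our Contributions}

Throughout, the receiver knows the waiting times and the sender does not. We
first study \emph{three-axis} queue-channels, which dephase each qubit
completely along one of the three Pauli axes. Theorem~\ref{thm:main} gives upper
and lower bounds on their capacity for every stable first come first served
G/G/1 queue. The bounds meet under a persistence condition on the axes. They
also meet whenever the axes form an irreducible aperiodic Markov chain
(Theorem~\ref{thm:markov}). In these cases, no code beats the better of product
states and Bell pairs on neighbouring qubits. This answers (a), and it answers
(b) for these channels.

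Next, we bound the rate of entangled codes on any unital qubit queue-channel
under non-adaptive product decoding (Theorem~\ref{thm:general}). For partial
dephasing, we give a bound that holds for all decoders
(Theorem~\ref{thm:deph}).

We then apply these results to precessing buffers. For a slotted geometric queue
and a completely dephasing line, we find the capacity at every load
(Theorem~\ref{thm:geo}). With a partially dephasing line, the same queue shows
that non-adaptive product decoding can fall short of capacity
(Theorem~\ref{thm:hierarchy}), which answers (c).

The rest of the paper proceeds as follows. Sec.~\ref{sec:prelim} fixes the model.
Sec.~\ref{sec:three} treats three-axis queue-channels, and
Sec.~\ref{sec:general} treats more general unital noise.
Sec.~\ref{sec:precess} contains the applications, and Sec.~\ref{sec:cncl} lists
open problems.

\section{Preliminaries}
\label{sec:prelim}

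\subsection{Unital Qubit Channels}

Logarithms are to base two. We write $H$ for both Shannon and von Neumann
entropy, $D$ for relative entropy, and $h$ for binary entropy. Define $f$ and
$g$ by
\begin{equation}
    f(x) = g(x^2) = 1-h\Big(\frac{1+x}{2}\Big)
    = \frac{1}{\ln 2}\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}, \qquad |x|\le 1.
    \label{eq:f}
\end{equation}
On $[0,1]$, the function $g$ is increasing and convex, with $g(0)=0$ and
$g(1)=1$. In particular, it is superadditive. A qubit state
$\rho=(I+r\cdot\vec\sigma)/2$ with Bloch vector $r$ satisfies
$D(\rho\|I/2)=1-H(\rho)=f(|r|)$.

A unital qubit channel $\Phi_w$ acts on Bloch vectors as $r\mapsto T_w r$. Let
$K_w=g(T_w^\T T_w)$, a positive semi-definite $3\times3$ matrix. Jensen's
inequality in the eigenbasis of $K_w$ gives
\begin{equation}
    f(|T_w r|)\le r^\T K_w r, \qquad |r|\le 1,
    \label{eq:K}
\end{equation}
with equality at unit eigenvectors. The operator norm $\|K_w\|$ equals
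$\chi(\Phi_w)$. We call the family $\{\Phi_w\}$ \emph{diagonal} if every $K_w$
is diagonal. Any family of Pauli channels is diagonal, whether or not it is
Pauli-ordered in the sense of~\cite{SCJMT}.

For a unit vector $\nu$ and $0\le\eta\le1$, the dephasing channel is
\[
    \Delta_{\nu,\eta}(\rho)=\tfrac{1+\eta}{2}\,\rho
    +\tfrac{1-\eta}{2}\,(\nu\cdot\vec\sigma)\rho(\nu\cdot\vec\sigma).
\]
A \emph{dephasing family} has the form
\begin{equation}
    \Phi_w=\UC_w\circ\Delta_{\nu(w),\eta},
    \label{eq:dephfamily}
\end{equation}
where $\UC_w$ is a unitary channel. A receiver who knows $w$ can undo $\UC_w$.
For example, if the buffer rotates Bloch vectors by $O_w$ and the line applies
$\Delta_{e,\eta}$, then~\eqref{eq:dephfamily} holds with $\nu(w)=O_w^{-1}e$.

For a positive semi-definite $3\times3$ matrix $K$, put
\begin{equation}
    N(K)=\max\{\|K\|,\ \tfrac12\Tr K\}.
    \label{eq:N}
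\end{equation}
For a non-negative vector $t\in\mathbb R^3$, we write $N(t)$ for
$N(\operatorname{diag}t)$. The vertices of the polytope
$\{x\in[0,1]^3:x_1+x_2+x_3\le2\}$ are the zero-one vectors with at most two
ones. Hence, for $K\ne0$, the matrix $K/N(K)$ is a convex combination of
projections of rank at most two that are diagonal in an eigenbasis of $K$.

\subsection{Queue-channels and Their Classical Capacities}

We use the first come first served G/G/1 model of~\cite{MJC20,SCJMT}. The
inter-arrival times $A_i$ and service times $S_i$ are independent i.i.d.\
sequences with means $1/\lambda>1/\mu$, and
\[
    W_{i+1}=\max(W_i-A_i,0)+S_{i+1}.
\]
This recursion has a unique finite stationary solution
$\{W_i\}_{i\in\mathbb Z}$~\cite{Loynes62}. The solution is a Markov chain. It is
also a shift-invariant function of an i.i.d.\ sequence, so it is ergodic under
every power of the shift. We work in this steady state and write $W$ for a
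variable with its marginal law $\pi$.\footnote{An initially empty queue gives
the same results. It coincides with the stationary queue after an almost surely
finite time. Each converse below is a sum of $n$ bounded terms, which are
uniformly continuous, in total variation, in the law of two consecutive waiting
times.}

The sender maps a message to a state of $n$ qubits. The receiver obtains the
output of $\Phi_{W_1}\otimes\cdots\otimes\Phi_{W_n}$ together with $W^n$, which
is independent of the message. Sending $n$ qubits takes expected time
$(1+o(1))n/\lambda$, so a capacity in bits per unit time is $\lambda$ times the
capacity per qubit.

A \emph{product encoder} uses only product states. A \emph{product decoder}
measures each output qubit separately and processes the outcomes classically.
Its POVMs may depend on all of $W^n$, but not on other measurement outcomes. We
write $C_{pp}$, $C_{pj}$, $C_{jp}$ and $C=C_{jj}$ for the four capacities. The
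first subscript says whether the encoder is product or joint, and the second
refers to the decoder.

\subsection{Standard Coding Bounds}
\label{sec:coding}

Let $\Lambda_{w^n}$ be the channel $\bigotimes_i\Phi_{w_i}$. For a product
decoder, include its measurements in $\Lambda_{w^n}$. Define
\[
    \DC(\psi,w^n)=D\big(\Lambda_{w^n}(\psi)\,\big\|\,\Lambda_{w^n}(I/2^n)\big).
\]
The Holevo quantity of an ensemble is at most its average relative entropy to
any fixed state. Thus Fano's inequality, the Holevo bound and convexity show that
a code with $M$ messages and error probability $\epsilon$ obeys
\begin{equation}
    (1-\epsilon)\log M-1\le\max_{\psi\ \text{pure}}\EX\,\DC(\psi,W^n).
    \label{eq:fano}
\end{equation}
For a product encoder, $\psi$ may be taken to be a product state.

All our codes encode and measure blocks of one or two qubits. This induces a
classical channel with an ergodic state known to the receiver. With i.i.d.\
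uniform inputs, its normalized information density converges by the ergodic
theorem. Hence the mutual information per block, averaged over the waiting
times, is achievable~\cite{VerduHan94}.

These two facts settle the case of product encoders:
\begin{equation}
    C_{pp}=C_{pj}=\lambda\max_{|r|=1}\EX f(|T_W r|).
    \label{eq:product}
\end{equation}
Indeed, a product input has $\DC=\sum_i f(|T_{w_i}r_i|)$, and the rate is
achieved by sending $\pm r$ and measuring along $T_{W_i}r$. For a diagonal
family,~\eqref{eq:K} turns~\eqref{eq:product} into
$C_{pp}=\lambda\|\EX K_W\|$.

\section{Three-axis Queue-channels}
\label{sec:three}

\begin{definition}
A \textbf{three-axis} queue-channel is a dephasing family~\eqref{eq:dephfamily}
with $\eta=0$ and $\nu(w)=e_{c(w)}$, where $c(w)\in\{1,2,3\}$ and $e_1,e_2,e_3$
are the coordinate vectors.
\end{definition}

Write $c_i=c(W_i)$. In effect, the channel measures $\sigma_{c_i}$ on qubit $i$
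and hands the outcome $Y_i$ to the receiver. Hence $C=C_{jp}$. Each $\Phi_w$ is
unital and entanglement breaking, and the bound~\eqref{eq:UB} reads
$C\le\lambda$. Define
\begin{equation}
    p=\max_c\Pr(c_0=c),\qquad q=\max_{\tau}\Pr\big(c_1=\tau(c_0)\big),
    \label{eq:pq}
\end{equation}
where $\tau$ ranges over the permutations of $\{1,2,3\}$.
By~\eqref{eq:product}, $C_{pp}=\lambda p$.

Let $t^+(w)$ and $t^-(w)$ be the laws of the next and the previous axis, given
the current waiting time:
\[
    t^\pm_c(w)=\Pr(c_{\pm1}=c\mid W_0=w).
\]
Put $\bar q=\max_{\pm}\EX\, N(t^\pm(W))$.

\begin{definition}
A three-axis queue-channel is \textbf{persistent} if
$t^+_{c(w)}(w)\ge\frac12$ and $t^-_{c(w)}(w)\ge\frac12$ for $\pi$-almost every
$w$.
\end{definition}

\subsection{Capacity of Three-axis Queue-channels}

\textbf{Encoding classical bits to Bell pairs:} Take a permutation $\tau$ that
attains $q$. Choose a unitary $V$ with
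$V\sigma_cV^\dagger=\pm\sigma_{\tau(c)}$ for each $c$. It exists because signs
can be attached to any permutation matrix to make it a rotation. Encode two bits
$(x_1,x_2)$ in qubits $2j-1$ and $2j$ by preparing one of the four Bell states
and applying $V$ to the second qubit. These four states are joint eigenstates of
the three operators $\sigma_c\otimes\sigma_{\tau(c)}$. Up to known signs, the
eigenvalues are $(-1)^{x_1}$, $(-1)^{x_2}$ and $(-1)^{x_1+x_2}$.

\textbf{Decoding:} If $c_{2j}=\tau(c_{2j-1})$, multiply the two outcomes to learn
one of the bits $x_1$, $x_2$ and $x_1\oplus x_2$. Otherwise declare an erasure.
The induced classical channel carries $q$ bits per pair.

To compare this code with all others, we split a codeword into one qubit $Q$,
the qubits $L$ before it, and the qubits $R$ after it. A measurement on $L$
leaves $Q$ in a state with a random Bloch vector $r$. We call
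$u=(\EX f(r_1),\EX f(r_2),\EX f(r_3))$ the \emph{profile} of that measurement.
Thus $1-u_c$ is the entropy of a $\sigma_c$ measurement on $Q$, given the
outcome on $L$. Profiles of measurements on $R$ are defined in the same way.

\begin{lemma}
\label{lem:monogamy}
For every pure state of a finite-dimensional system $LQR$, where $Q$ is a qubit,
there are non-negative numbers $\alpha,\beta,\gamma_1,\gamma_2,\gamma_3$ with sum
one and the following property. For every profile $u$ of a measurement on $L$,
every profile $v$ of a measurement on $R$, and every non-negative vector $t$,
\begin{equation}
    t\cdot u\le\alpha N(t)+\gamma\cdot t,\qquad
    t\cdot v\le\beta N(t)+\gamma\cdot t.
    \label{eq:monogamy}
\end{equation}
\end{lemma}

One may read $\alpha$ and $\beta$ as the fractions of $Q$ that form a Bell pair
with $L$ and with $R$. The number $\gamma_c$ is then the fraction that is a
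classical bit along $e_c$, known to both sides. The same five numbers serve for
all measurements. We first use the lemma and prove it in
Sec.~\ref{sec:prooflemma}.

\begin{theorem}
\label{thm:main}
Every three-axis queue-channel satisfies
\begin{equation}
    \lambda\max\{p,\ q/2\}\le C\le\lambda\max\{p,\ \bar q/2\}.
    \label{eq:sandwich}
\end{equation}
If the channel is persistent, then $C=\lambda\max\{p,\,q/2\}$ and
$q=\Pr(c_1=c_0)$.
\end{theorem}

\begin{proof}
Product states and the Bell-pair code give the lower bound.

For the upper bound, fix a pure $n$-qubit state $\psi$. For each $i$, let
$\alpha_i,\beta_i,\gamma^{(i)}$ be given by Lemma~\ref{lem:monogamy} with $Q$ the
$i$th qubit. These numbers do not depend on the waiting times. For fixed $w^n$,
the chain rule gives
\[
    \DC(\psi,w^n)=n-H(Y^n)=\sum_{i=1}^n\big[1-H(Y_i\mid Y_1,\dots,Y_{i-1})\big]
    =\sum_{i=1}^n u^{(i)}_{c(w_i)}.
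\]
Here $u^{(i)}$ is the profile obtained by measuring $\sigma_{c(w_j)}$ on every
qubit $j<i$. It depends only on $w_1,\dots,w_{i-1}$. By the Markov property and
Lemma~\ref{lem:monogamy},
\[
    \EX\, u^{(i)}_{c_i}=\EX\big[t^+(W_{i-1})\cdot u^{(i)}\big]
    \le\alpha_i\bar q+\sum_c\gamma^{(i)}_c\Pr(c_i=c)
    \le\alpha_i\bar q+(1-\alpha_i-\beta_i)\,p.
\]
Now expand $H(Y^n)$ in the opposite order. The reversed sequence of waiting
times is also Markov. So the same argument bounds the mean of the $i$th term by
$\beta_i\bar q+(1-\alpha_i-\beta_i)p$. Averaging the two expansions gives
\begin{equation}
    \EX\,\DC(\psi,W^n)\le\sum_{i=1}^n
    \Big[(\alpha_i+\beta_i)\frac{\bar q}{2}+(1-\alpha_i-\beta_i)\,p\Big]
    \le n\max\{p,\ \bar q/2\}.
    \label{eq:finite}
\end{equation}
With~\eqref{eq:fano}, this proves~\eqref{eq:sandwich}.

For a persistent channel, $N(t^\pm(w))=t^\pm_{c(w)}(w)$, so
$\bar q=\Pr(c_1=c_0)\le q$. On the other hand,
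$q\le\EX\max_c t^+_c(W)\le\bar q$ always holds.
\end{proof}

\subsection{Markov-switched Axes}

The proof of Theorem~\ref{thm:main} used only that $\{W_i\}$ is a stationary
Markov chain that is ergodic under shifts by one and by two. It therefore applies
when the axes themselves form such a chain. In that case no persistence
assumption is needed.

\begin{theorem}
\label{thm:markov}
Let $\{c_i\}$ be a stationary, irreducible and aperiodic Markov chain on
$\{1,2,3\}$, known only to the receiver. Let qubit $i$ be completely dephased
along $e_{c_i}$. Then the classical capacity per qubit is $\max\{p,q/2\}$.
Moreover, for every $n$ and every $n$-qubit state, the outcomes of measuring
$\sigma_{c_1},\dots,\sigma_{c_n}$ satisfy
\[
    H(Y^n\mid c^n)\ge n\big(1-\max\{p,q/2\}\big),
\]
and equality is attained for every even $n$.
\end{theorem}

\begin{proof}
Take $W_i=c_i$. We claim that $\bar q\le\max\{2p,q\}$. Fix a sign, write $t$ for
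$t^\pm$, and call $c$ a favourite of the state $w$ if $t_c(w)>1/2$. Each state
has at most one favourite.

If every axis is the favourite of some state, the favourites define a
permutation. Then $\EX N(t(W))$ is the probability that neighbouring axes are
related by this permutation, which is at most $q$.

Otherwise, some axis $c$ has $t_c(w)\le1/2$ for all $w$. Then
$N(t(w))\le1-t_c(w)$ for all $w$, so $\EX N(t(W))\le\Pr(c_0\ne c)\le2p$.

This proves the claim. The capacity now follows from~\eqref{eq:sandwich}. The
entropy bound follows from~\eqref{eq:finite} and concavity of entropy. An
eigenstate of the likeliest Pauli operator has conditional entropy $1-p$, and
one of our Bell pairs has conditional entropy $2-q$. Tensor powers of the better
of the two give equality.
\end{proof}

\begin{remark}
Take the transition law $\Pr(c'\mid c)=m\,\delta_{cc'}+(1-m)/3$ with $0\le m<1$,
the form of memory used in~\cite{MP02}. The capacity is
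$\max\{1/3,\,(1+2m)/6\}$. Memory has no effect up to $m=1/2$, and Bell pairs are
optimal beyond that point.
\end{remark}

\subsection{Proof of the Monogamy Lemma}
\label{sec:prooflemma}

\begin{proof}[Proof of Lemma~\ref{lem:monogamy}]
Let $X_c$ be the outcome of measuring $\sigma_c$ on $Q$. Put
\[
    \bar u_c=1-H(X_c\mid L),\qquad \bar v_c=1-H(X_c\mid R),
\]
where the conditioning is on quantum systems. These numbers lie in $[0,1]$.
Below, $(c,c',c'')$ is any ordering of $(1,2,3)$. We need four facts.

(i) \emph{$u_c\le\bar u_c$ and $v_c\le\bar v_c$.} This is data processing.

(ii) \emph{$\bar u_{c'}+\bar v_{c''}\le1$.} This is the uncertainty relation
$H(X_{c'}|L)+H(X_{c''}|R)\ge1$, which holds for two different Pauli measurements
on $Q$ in any state of $LQR$~\cite{RB09,BCCRR10}.

(iii) \emph{The difference $\delta=\bar u_c-\bar v_c$ does not depend on $c$}
(see~\cite{CYGG11}). Given $X_c$, the state of $LR$ is pure. Hence
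$H(X_cL)=H(X_cR)$, and $\delta=H(L)-H(R)$.

(iv) \emph{$u_{c'}+u_{c''}\le1-\bar v_c$ and $v_{c'}+v_{c''}\le1-\bar u_c$.}
Fix an outcome of the measurement on $L$, and let $r$ be the resulting Bloch
vector of $Q$. Purify the resulting state of $QR$ by a system $R'$. In this
state,
\[
    H(X_c\mid R)\ge H(X_c\mid RR')=H(X_c)-H(Q)=f(|r|)-f(r_c)
    \ge f(r_{c'})+f(r_{c''}).
\]
The first equality holds because $RR'$ is pure given $X_c$, and $H(RR')=H(Q)$.
The last step is superadditivity of $g$. Now average over the outcomes on $L$.
By concavity of conditional entropy, the average of the left side is at most
$1-\bar v_c$. The second inequality in (iv) follows by symmetry.

Exchanging $L$ and $R$ if necessary, assume $\delta\ge0$. With
$B=\bar v_1+\bar v_2+\bar v_3$, define
\[
    \beta=\max\{B+\delta-1,\,0\},\qquad \gamma_c=\bar v_c-\beta,\qquad
    \alpha=1-B+2\beta.
\]
These five numbers sum to one. Since $\beta\ge B+\delta-1$, we have
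$\alpha\ge\beta+\delta\ge0$. By (iii) and (ii),
\[
    \gamma_c=\min\{\bar v_c,\ 1-\bar u_{c'}-\bar v_{c''}\}\ge0.
\]

By the observation after~\eqref{eq:N}, it suffices to
verify~\eqref{eq:monogamy} for $t=e_c$ and for $t=e_{c'}+e_{c''}$. Facts (i),
(iii) and (iv) give
\begin{align*}
    u_c&\le\bar v_c+\delta=\gamma_c+\beta+\delta\le\alpha+\gamma_c,\\
    v_c&\le\bar v_c=\beta+\gamma_c,\\
    u_{c'}+u_{c''}&\le1-\bar v_c=1-\beta-\gamma_c=\alpha+\gamma_{c'}+\gamma_{c''},\\
    v_{c'}+v_{c''}&\le\min\{\bar v_{c'}+\bar v_{c''},\ 1-\bar u_c\}
      =\bar v_{c'}+\bar v_{c''}-\beta=\beta+\gamma_{c'}+\gamma_{c''}.
\end{align*}
These are the required inequalities.
\end{proof}

\section{General Unital Qubit Queue-channels}
\label{sec:general}

For general noise, the preferred axes need not be orthogonal and need not be
transmitted perfectly. We use a quadratic version of Lemma~\ref{lem:monogamy}.
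For a positive semi-definite $3\times3$ matrix $K$, let $V_L(K)$ be the supremum
of $\EX\,r^\T Kr$ over all measurements on $L$, where $r$ is the resulting Bloch
vector of $Q$. Define $V_R(K)$ in the same way, and put
$\Theta(K)=\frac12\big(V_L(K)+V_R(K)\big)$.

\begin{lemma}
\label{lem:quadratic}
For every pure state of $LQR$, there are a number $\alpha\ge0$ and a positive
semi-definite matrix $\Gamma$ with $2\alpha+\Tr\Gamma\le1$ such that
\begin{equation}
    \Theta(K)\le\alpha N(K)+\Tr(\Gamma K)
    \label{eq:quadratic}
\end{equation}
for all $K\succeq0$. Consequently, for a bounded random matrix $K\succeq0$,
\begin{equation}
    \EX\,\Theta(K)\le\max\{\|\EX K\|,\ \tfrac12\EX N(K)\}.
    \label{eq:quadraticmean}
\end{equation}
\end{lemma}

The proof is given in Sec.~\ref{sec:proofquad}.

\subsection{Entangled Encoding with Product Decoding}

\begin{theorem}
\label{thm:general}
Every unital qubit queue-channel satisfies
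\[
    C_{jp}\le\lambda\max\{\|\EX K_W\|,\ \tfrac12\EX N(K_W)\}.
\]
If the product decoder uses only projective measurements, then $N(K_W)$ may be
replaced by $\chi(\Phi_W)$.
\end{theorem}

\begin{proof}
Fix $\psi$ and $w^n$, and let $Y_i$ be the outcome on qubit $i$. For the
maximally mixed input, the $Y_i$ are independent. The chain rule therefore
writes $\DC(\psi,w^n)$ as a sum of $n$ terms. The $i$th term is the mean
relative entropy between the law of $Y_i$ given $Y_1,\dots,Y_{i-1}$ and its law
for the input $I/2$.

Let $r$ be the Bloch vector of the $i$th input qubit given the earlier outcomes.
By data processing and~\eqref{eq:K}, the $i$th term is at most
$\EX f(|T_{w_i}r|)\le V_L(K_{w_i})$. The opposite order of expansion gives
$V_R(K_{w_i})$. Hence
\[
    \DC(\psi,w^n)\le\sum_{i=1}^n\Theta_i(K_{w_i}),
\]
where $\Theta_i$ refers to the split of $\psi$ at qubit $i$. The first claim
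follows from~\eqref{eq:quadraticmean} and~\eqref{eq:fano}.

Now suppose that qubit $i$ is measured along a unit vector $m$. Put
$b=T_{w_i}^\T m$ and $\kappa(x)=x/g(x)$, extended continuously to $x=0$.
By~\eqref{eq:f},
\[
    \frac{1}{\kappa(x)}=\frac{1}{\ln2}\int_0^1\frac{1-y}{1-xy^2}\,dy.
\]
So $\kappa$ is decreasing. It is also concave, being a multiple of a weighted
harmonic mean of positive affine functions. The $i$th term is now
$\EX f(b\cdot r)\le\EX\,r^\T K'r$, where $K'=bb^\T/\kappa(|b|^2)$.

Let $d_j$ be the singular values of $T_{w_i}$, and expand $m$ and $r$ in its left
and right singular vectors. The Cauchy--Schwarz inequality and concavity give
\[
    (b\cdot r)^2\le\Big(\sum_j m_j^2\,\kappa(d_j^2)\Big)
    \Big(\sum_j g(d_j^2)\,r_j^2\Big)\le\kappa(|b|^2)\;r^\T K_{w_i}r.
\]
Thus $K'\preceq K_{w_i}$. As $K'$ has rank at most one, $N(K')=\|K'\|$, and
\eqref{eq:quadratic} yields
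\[
    \Theta_i(K')\le\alpha_i\,\chi(\Phi_{w_i})+\Tr(\Gamma_iK_{w_i}).
\]
Summing over $i$ and taking expectations proves the second claim.
\end{proof}

\begin{corollary}
\label{cor:threehalves}
For a diagonal family, $C_{jp}\le\frac32C_{pp}$. If, in addition, $C_{pp}$ is at
least half of the bound~\eqref{eq:UB}, then entangled codewords give no gain
under projective product decoding.
\end{corollary}

\begin{proof}
Use $C_{pp}=\lambda\|\EX K_W\|$ and
$\EX N(K_W)\le\Tr\EX K_W\le3\|\EX K_W\|$ in Theorem~\ref{thm:general}.
\end{proof}

Remark~\ref{rem:sharp} below shows that both constants are sharp.

\subsection{Partial Dephasing with Joint Decoding}

We call the waiting times \emph{reversible} if $(W_0,W_1)$ and $(W_1,W_0)$ have
the same law.

\begin{theorem}
\label{thm:deph}
For a dephasing family~\eqref{eq:dephfamily}, let $k=f(\eta)$ and
$P_w=\nu(w)\nu(w)^\T$. Then
\[
    C\le\lambda\big[k+(1-k)\max\{\|\EX P_W\|,\ \theta/2\}\big]
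\]
with $\theta=1$. If the waiting times are reversible, the bound also holds with
$\theta=\EX\,N\big(\EX[P_{W_1}\mid W_0]\big)$.
\end{theorem}

\begin{proof}
Fix a pure $\psi$ and $w^n$. In the eigenbasis of $\nu(w_i)\cdot\vec\sigma$, the
dephasing of qubit $i$ has the dilation
$\ket{y}\mapsto\ket{y}\ket{\phi_y}$, $y=\pm1$. The state $\phi_y$ of the
environment $E_i$ has Bloch vector $(\eta,0,y\sqrt{1-\eta^2})$.

Let $Y^n$ be the outcomes of measuring $\psi$ in these bases. The joint
environment is in the state $\EX\bigotimes_i\phi_{Y_i}$. Its entropy equals that
of the channel output, since $\psi$ is pure. The systems $E_1,\dots,E_{i-1}$ can
be prepared from $Y_1,\dots,Y_{i-1}$, so data processing gives
\[
    \DC(\psi,w^n)=n-H(E^n)\le\sum_{i=1}^n\big[1-H(E_i\mid Y_1,\dots,Y_{i-1})\big].
\]
Given the earlier outcomes, let $r^{(i)}$ be the Bloch vector of qubit $i$, and
let $z=\nu(w_i)\cdot r^{(i)}$. Then $E_i$ has a Bloch vector of squared length
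$(1-z^2)\eta^2+z^2$. Convexity gives $g((1-z^2)\eta^2+z^2)\le k+(1-k)z^2$.
Therefore
\[
    \DC(\psi,w^n)\le nk+(1-k)\sum_{i=1}^n\EX\big[r^{(i)\T}P_{w_i}r^{(i)}\big].
\]
The same holds in the opposite order. Average the two bounds and
apply~\eqref{eq:quadraticmean} with $K=P_W$. Since $N(P_w)=1$, this gives the
first claim.

For the second claim, put $\hat P(w)=\EX[P_{W_1}\mid W_0=w]$. The measurement that
defines $r^{(i)}$ depends only on the earlier waiting times. By the Markov
property, the $i$th forward summand has mean at most $\EX V_L(\hat P(W))$. By
reversibility, the $i$th backward summand has mean at most
$\EX V_R(\hat P(W))$. Now apply~\eqref{eq:quadraticmean} with $K=\hat P(W)$.
\end{proof}

\subsection{Proof of the Quadratic Monogamy Lemma}
\label{sec:proofquad}

\begin{proof}[Proof of Lemma~\ref{lem:quadratic}]
The function $\Theta$ is monotone, subadditive and positively homogeneous. We
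need two further properties.

First, for $0\preceq K\preceq I$,
\begin{equation}
    \Theta(K)+\Theta(I-K)\le1.
    \label{eq:refine}
\end{equation}
To see this, perform any measurement on $L$ and any measurement on $R$. Let $r$ be
the Bloch vector of $Q$ given both outcomes. The Bloch vector given either
outcome alone is a conditional mean of $r$. By convexity, the sum of the two
one-sided values is at most $\EX[r^\T Kr+r^\T(I-K)r]\le1$. Hence
$V_L(K)+V_R(I-K)\le1$. Exchanging $L$ and $R$ and averaging
gives~\eqref{eq:refine}.

Second, $\Theta(ee^\T)=e^\T Me$ for a fixed matrix $M\succeq0$. This follows from
the theory of least-squares quantum estimation~\cite{Personick71}, through the
identity
\[
    V_L(ee^\T)=\max_{G=G^\dagger\text{ on }L}
    \big[2\langle G\otimes e\cdot\vec\sigma\rangle-\langle G^2\rangle\big].
\]
For ``$\ge$'', measure $G$ and use $2xy-y^2\le x^2$. For ``$\le$'', take a POVM
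$\{F_j\}$ that yields Bloch vectors $r^{(j)}$. Put
$G=\sum_j(e\cdot r^{(j)})F_j$ and use
$G^2\preceq\sum_j(e\cdot r^{(j)})^2F_j$. The maximum is the squared length of the
orthogonal projection of $(e\cdot\vec\sigma)\ket\psi$ onto the real subspace
$\{G\ket\psi\}$, for the inner product
$\operatorname{Re}\langle\cdot|\cdot\rangle$. It is therefore a non-negative
quadratic form in $e$. The same holds for $V_R$.

Let $e,e',e''$ be orthonormal. Monotonicity and~\eqref{eq:refine} give
\[
    \Tr M-e^\T Me=\Theta(e'e'^\T)+\Theta(e''e''^\T)\le1.
\]
Thus $M\succeq(\Tr M-1)I$. Put $\alpha=\max\{\Tr M-1,0\}$ and
$\Gamma=M-\alpha I\succeq0$. Then $2\alpha+\Tr\Gamma=\min\{1,\Tr M\}$.

For $K=ee^\T$, the bound~\eqref{eq:quadratic} holds with equality. For
$K=I-ee^\T$, subadditivity and~\eqref{eq:refine} give
\[
    \Theta(K)\le\min\{1,\Tr M\}-e^\T Me=\alpha+\Tr(\Gamma K).
\]
The observation after~\eqref{eq:N} extends~\eqref{eq:quadratic} to all
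$K\succeq0$. Taking expectations gives~\eqref{eq:quadraticmean}.
\end{proof}

\section{Queue-channels with a Precessing Buffer}
\label{sec:precess}

\subsection{Capacity of a Slotted Queue}
\label{sec:geo}

Consider the slotted counterpart of the M/M/1 queue. For $0<\lambda<\mu<1$ and
$j=1,2,\dots$, let
\[
    \Pr(A_i=j)=\lambda(1-\lambda)^{j-1},\qquad \Pr(S_i=j)=\mu(1-\mu)^{j-1}.
\]
In each slot, a waiting qubit precesses by the angle $2\pi/3$ about the axis
$(1,1,1)$. This rotation permutes the Pauli axes cyclically. The line then
applies $\Delta_{e_3,\eta}$. We obtain a dephasing family with
$\nu(w)=e_{c(w)}$, where $c(w)$ is a relabelling of $w\bmod3$. Put
\begin{equation}
    s=1-\mu,\qquad \xi=\frac{1-\mu}{1-\lambda},\qquad
    p_0=\frac{1}{1+\xi+\xi^2},\qquad q_0=\frac{1-s+s^2}{1+s+s^2}.
    \label{eq:geoparams}
\end{equation}

\begin{lemma}
\label{lem:geo}
The waiting times of this queue are reversible, and $\pi(j)=(1-\xi)\xi^{j-1}$.
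Moreover, $p=p_0$, $\Pr(c_1=c_0)=q_0$ and $\bar q\le\max\{2p_0,q_0\}$.
\end{lemma}

\begin{theorem}
\label{thm:geo}
For $\eta=0$ and all $0<\lambda<\mu<1$, the slotted queue-channel has capacity
\[
    C=\lambda\max\left\{\frac{1}{1+\xi+\xi^2},\ \frac{1-s+s^2}{2(1+s+s^2)}\right\}
\]
bits per slot. If $\mu\le(\sqrt{21}-3)/2\approx0.791$, product states are
optimal at every load. Otherwise there is a unique $\lambda^*\in(0,\mu)$ such that
product states are optimal exactly when $\lambda\le\lambda^*$. For
$\lambda\ge\lambda^*$, Bell pairs are optimal.
\end{theorem}

\begin{proof}
The formula follows from Lemma~\ref{lem:geo} and~\eqref{eq:sandwich}, since
$q\ge q_0$. As $\lambda$ increases from $0$ to $\mu$, the number $q_0$ stays
fixed, while $p_0$ decreases strictly from $1/(1+s+s^2)>q_0/2$ to $1/3$. So the
two terms cross if and only if $q_0>2/3$. This is equivalent to $s^2-5s+1>0$,
that is, to $\mu>(\sqrt{21}-3)/2$.
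\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
Let $a=1-\lambda$, so that $s=a\xi$, and let $Z=1+s+s^2$. Suppose that $W_0$ has
the stated law, and put $U=\min(W_0,A_0)$. For $j\ge1$ and $d\in\mathbb Z$, the
probability $\Pr(U=j,\,W_0-A_0=d)$ is $s^{j-1}$ times a function of $d$. Hence
$U$ has the law of a service time and is independent of $V=\max(W_0-A_0,0)$.
Since
\[
    (W_0,W_1)=(V+U,\ V+S_1),
\]
this pair is exchangeable. This proves stationarity and reversibility, and it
gives $p=p_0$.

A service time is congruent to $1,2,3$ modulo $3$ with probabilities $1/Z$,
$s/Z$, $s^2/Z$. Therefore
\[
    \Pr(c_1=c_0)=\Pr(S_1\equiv U)=\frac{1+s^2+s^4}{Z^2}=q_0.
\]
By reversibility, $t^+=t^-=:t$. Up to relabelling, $t(w)$ is the law of
$w-U_w+S_1$ modulo $3$, where $U_w=\min(w,A_0)$. We distinguish two cases.

\emph{Case 1: $a\le1/3$.} We show that the channel is persistent, so that
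$\bar q=q_0$. Note that $s<1/3$. For $w=1$, the axis repeats with probability
$1/Z>1/2$. For $w\ge2$, we have $\Pr(U_w=1)=1-a$ and $\Pr(U_w=2)\ge a(1-a)$. So
the axis repeats with probability at least
\[
    \frac{(1-a)(1+as)}{Z}\ge\frac{2(1+s/3)}{3Z}\ge\frac12.
\]
The first step holds because $(1-a)(1+as)$ is decreasing in $a$. The second is
equivalent to $5s/9+s^2\le1/3$, which holds for $s\le1/3$.

\emph{Case 2: $a>1/3$.} We show that $\bar q\le2p_0$. This is clear if
$p_0\ge1/2$, since $\bar q\le1$. It is also clear if $Z\ge3/2$. In that case,
every entry of $t(w)$ is at most $1/Z\le2/3$, so $\bar q\le2/3\le2p_0$.

In the remaining range, $\xi>3/5$ and $s<3/8$. Hence $s=a\xi>1/5$ and
$a=s/\xi<5/8$. Let $w\ge2$. Then $\Pr(U_w\equiv1)\le1-a+a^3<3/4$, as one checks
at the endpoints of $[1/3,5/8]$ using convexity. Each other residue has
probability at most $a<3/4$. So every entry of $t(w)$ is at most
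\[
    \frac34\cdot\frac1Z+\frac14\cdot\frac sZ\le\frac23,
\]
where the inequality is equivalent to $5s+8s^2\ge1$. Thus $N(t(w))\le2/3$ for
$w\ge2$, and
\[
    \bar q\le(1-\xi)+\tfrac23\,\xi=\frac{3-\xi}{3}\le\frac{2}{1+\xi+\xi^2}.
\]
The last step follows from
$6-(3-\xi)(1+\xi+\xi^2)=(1-\xi)(3+\xi-\xi^2)\ge0$.
\end{proof}

\begin{remark}
\label{rem:sharp}
Let $\mu\to1$ with $\xi$ fixed. Then $q_0\to1$, while $p_0$ can be any number in
$(1/3,1)$. The family is diagonal, $\chi(\Phi_w)=1$, and the Bell-pair code uses
a projective product decoder. So entanglement eventually helps for every
$p_0<1/2$, by a factor that tends to $1/(2p_0)$. Neither constant in
Corollary~\ref{cor:threehalves} can be improved.
\end{remark}

\subsection{Failure of Product Decoding}

We now let the line preserve some coherence.

\begin{theorem}
\label{thm:hierarchy}
Consider the slotted queue-channel with $0\le\eta\le1$, and let $k=f(\eta)$. If
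$q_0\le2p_0$, then
\[
    C=C_{pp}=\lambda\,[k+(1-k)p_0].
\]
In contrast, for $\lambda=0.979$, $\mu=0.98$ and $\eta=1/2$,
\[
    C_{pp}=C_{pj}<C_{jp}<C.
\]
\end{theorem}

\begin{proof}
Here $K_w=kI+(1-k)e_{c(w)}e_{c(w)}^\T$, so
$C_{pp}=C_{pj}=\lambda[k+(1-k)p_0]$. By Lemma~\ref{lem:geo},
Theorem~\ref{thm:deph} applies with $\theta=\bar q\le\max\{2p_0,q_0\}$. This gives
the first claim.

A product decoder can complete the dephasing, so $C_{jp}\ge\lambda q_0/2$. For a
lower bound on $C$, send uniformly chosen Bell states. Let the receiver undo the
precession and measure each pair in the Bell basis. Qubit $i$ suffers the error
$\sigma_{c_i}$ with probability $(1-\eta)/2$. If the two axes agree, the two-bit
Bell label is shifted in one known direction with probability $(1-\eta^2)/2$. If
they differ, the two errors shift it in independent directions. Hence
\[
    C\ge\frac{\lambda}{2}\Big[q_0\big(1+f(\eta^2)\big)+2(1-q_0)f(\eta)\Big].
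\]
For the stated parameters, $p_0=441/1261$, $q_0=2451/2551$,
$f(1/2)=0.18872\ldots$ and $f(1/4)=0.04556\ldots$. Also $N(K_w)=1$, because
$k<1/2$. The bounds above and Theorem~\ref{thm:general} give
\[
    C_{pp}/\lambda<0.473,\qquad 0.480<C_{jp}/\lambda\le0.5,\qquad
    C/\lambda>0.509. \qedhere
\]
\end{proof}

For memoryless channels, $C_{pp}=C_{jp}\le C_{pj}$~\cite{KingRuskai01}. This
queue reverses the order of the two mixed capacities.

\subsection{Continuous Precession in an M/M/1 Queue}

The gain does not depend on slotted time or on orthogonal axes. Let waiting
qubits precess about $e_3$ at angular frequency $\omega>0$, and let the line
dephase them completely along $e_1$.

\begin{corollary}
\label{cor:mm1}
For this noise in an M/M/1 queue, let $\omega/\mu\to0$ and
$(\mu-\lambda)/\omega\to0$. Then
\[
    C/\lambda\to\tfrac12,\qquad C_{pp}/\lambda\to\frac{1}{\ln2}-1\approx0.443.
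\]
\end{corollary}

\begin{proof}
Here $\nu(w)=(\cos\omega w,-\sin\omega w,0)$, and $W$ is exponential with rate
$\mu-\lambda$. So $\omega W$ modulo $2\pi$ tends to the uniform law in total
variation. By~\eqref{eq:product}, $C_{pp}/\lambda$ tends to
$\frac{1}{2\pi}\int_0^{2\pi}f(\cos x)\,dx=1/\ln2-1$. Also $\|\EX P_W\|\to1/2$, so
Theorem~\ref{thm:deph} gives $\limsup C/\lambda\le1/2$.

For the lower bound, encode one bit per pair in the states
$(\ket{01}\pm\ket{10})/\sqrt2$. The product of the two outcomes has mean
$\pm\cos\omega(W_1-W_0)$. Hence
\[
    C/\lambda\ge\tfrac12\,\EX f\big(\cos\omega(W_1-W_0)\big).
\]
The difference $W_1-W_0=S_1-\min(W_0,A_0)$ is a difference of two exponential
variables of rate $\mu$. Thus $\omega(W_1-W_0)\to0$ in probability, and the
right side tends to $1/2$.
\end{proof}

\subsection{Design Insights}

The waiting-time distribution does not determine the capacity per qubit. In
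Theorem~\ref{thm:geo}, the parameter pairs $(\lambda,\mu)=(0.475,0.5)$ and
$(0.979,0.98)$ have the same law $\pi$ and the same channels $\Phi_w$. Their
capacities are about $0.350$ and $0.480$ bits per qubit. A designer therefore
needs the joint law of consecutive waiting times.

In the slotted model, entanglement pays only under congestion. At light load, most
qubits wait for a single slot, and the sender can aim at the corresponding axis.
Congestion destroys this knowledge but leaves $q_0$ unchanged. For $\mu=0.9$, the
capacity per qubit falls with the load until $\lambda^*\approx0.875$. It then
stays at about $0.410$ up to saturation, whereas the rate of product codes goes
on falling to $1/3$.

\section{Conclusion and Outlook}
\label{sec:cncl}

An entangled encoder can use the memory of a queue even when the receiver knows
all the waiting times. For persistent three-axis queue-channels, for
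Markov-switched axes, and for the slotted queue with complete dephasing, we found
the capacity exactly. In each case it is the larger of a product rate and a
Bell-pair rate. With partial dephasing, both the encoder and the decoder may have
to act jointly, in the sense of Theorem~\ref{thm:hierarchy}.

Several questions remain open. The bounds~\eqref{eq:sandwich} need not meet for
an arbitrary G/G/1 queue, and we do not know whether entangling more than two
qubits can help there. We have not found the capacity of the slotted channel when
$0<\eta<1$ and $q_0>2p_0$. Theorem~\ref{thm:general} does not cover decoders that
choose each measurement from earlier outcomes, because such decoders do not allow
the backward chain rule. Finally, the order of service changes which qubits have
similar waiting times, so it would be useful to optimize the scheduling rule and
the code together.

\begin{thebibliography}{99}

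\bibitem{MJC20}
P.~Mandayam, K.~Jagannathan, and A.~Chatterjee, ``The classical capacity of
additive quantum queue-channels,'' \emph{IEEE J. Sel. Areas Inf. Theory},
vol.~1, no.~2, 2020, arXiv:1906.01356.

\bibitem{SCJMT}
V.~Siddhu, A.~Chatterjee, K.~Jagannathan, P.~Mandayam, and S.~Tayur, ``Unital
qubit queue-channels: Classical capacity and product decoding,''
arXiv:2110.02800, 2021.

\bibitem{King02}
C.~King, ``Additivity for unital qubit channels,'' \emph{J. Math. Phys.},
vol.~43, p.~4641, 2002.

\bibitem{ZhenWang26}
G.~Zhen and X.~Wang, ``Strong additivity of minimum output von Neumann entropy
for all qubit-input channels,'' arXiv:2612.35180, 2026.

\bibitem{KingRuskai01}
C.~King and M.~B. Ruskai, ``Capacity of quantum channels using product
measurements,'' \emph{J. Math. Phys.}, vol.~42, p.~87, 2001.

\bibitem{MP02}
C.~Macchiavello and G.~M. Palma, ``Entanglement-enhanced information
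transmission over a quantum channel with correlated noise,'' \emph{Phys. Rev.
A}, vol.~65, 050301(R), 2002.

\bibitem{BDB04}
J.~Ball, A.~Dragan, and K.~Banaszek, ``Exploiting entanglement in communication
channels with correlated noise,'' \emph{Phys. Rev. A}, vol.~69, 042324, 2004.

\bibitem{MPV04}
C.~Macchiavello, G.~M. Palma, and S.~Virmani, ``Entangled states maximize the
two qubit channel capacity for some Pauli channels with memory,''
arXiv:quant-ph/0307016, 2003.

\bibitem{Daems07}
D.~Daems, ``Entanglement-enhanced classical capacity of two-qubit quantum
channels with memory: The exact solution,'' arXiv:quant-ph/0610165, 2006.

\bibitem{KM06}
V.~Karimipour and L.~Memarzadeh, ``Entanglement and optimal strings of qubits
for memory channels,'' \emph{Phys. Rev. A}, vol.~74, 062311, 2006.

\bibitem{KMM09}
V.~Karimipour, Z.~Meghdadi, and L.~Memarzadeh, ``New phase transitions in
optimal states for memory channels,'' arXiv:0901.2649, 2009.

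\bibitem{PV07}
M.~B. Plenio and S.~Virmani, ``Spin chains and channels with memory,''
\emph{Phys. Rev. Lett.}, vol.~99, 120504, 2007.

\bibitem{CGLM14}
F.~Caruso, V.~Giovannetti, C.~Lupo, and S.~Mancini, ``Quantum channels and
memory effects,'' \emph{Rev. Mod. Phys.}, vol.~86, p.~1203, 2014.

\bibitem{Sanchez93}
J.~S\'anchez, ``Entropic uncertainty and certainty relations for complementary
observables,'' \emph{Phys. Lett. A}, vol.~173, p.~233, 1993.

\bibitem{DFRSS07}
I.~Damg{\aa}rd, S.~Fehr, R.~Renner, L.~Salvail, and C.~Schaffner, ``A tight
high-order entropic quantum uncertainty relation with applications,'' in
\emph{Proc. CRYPTO}, 2007.

\bibitem{BW07}
M.~A. Ballester and S.~Wehner, ``Entropic uncertainty relations and locking:
Tight bounds for mutually unbiased bases,'' \emph{Phys. Rev. A}, vol.~75,
022319, 2007.

\bibitem{Schwonnek18}
R.~Schwonnek, ``Additivity of entropic uncertainty relations,'' \emph{Quantum},
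vol.~2, p.~59, 2018.

\bibitem{CK78}
I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,''
\emph{IEEE Trans. Inf. Theory}, vol.~24, p.~339, 1978.

\bibitem{Reid13}
M.~D. Reid, ``Monogamy inequalities for the EPR paradox and quantum steering,''
arXiv:1310.2729, 2013.

\bibitem{BFG06}
S.~Bravyi, D.~Fattal, and D.~Gottesman, ``GHZ extraction yield for multipartite
stabilizer states,'' \emph{J. Math. Phys.}, vol.~47, 062106, 2006.

\bibitem{Loynes62}
R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and
service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58, p.~497, 1962.

\bibitem{VerduHan94}
S.~Verd\'u and T.~S. Han, ``A general formula for channel capacity,''
\emph{IEEE Trans. Inf. Theory}, vol.~40, p.~1147, 1994.

\bibitem{RB09}
J.~M. Renes and J.-C. Boileau, ``Conjectured strong complementary information
tradeoff,'' \emph{Phys. Rev. Lett.}, vol.~103, 020402, 2009.

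\bibitem{BCCRR10}
M.~Berta, M.~Christandl, R.~Colbeck, J.~M. Renes, and R.~Renner, ``The
uncertainty principle in the presence of quantum memory,'' \emph{Nature Phys.},
vol.~6, p.~659, 2010.

\bibitem{CYGG11}
P.~J. Coles, L.~Yu, V.~Gheorghiu, and R.~B. Griffiths, ``Information-theoretic
treatment of tripartite systems and quantum channels,'' \emph{Phys. Rev. A},
vol.~83, 062338, 2011.

\bibitem{Personick71}
S.~D. Personick, ``Application of quantum estimation theory to analog
communication over quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~17,
p.~240, 1971.

\end{thebibliography}

\end{document}
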